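\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\cell}{\mathrm{cell}}

\begin{document}
\title{Paths to stability in firm-worker hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang showed that a discrete many-to-one market has a stable matching if its firm-worker hypergraph has no nontrivial odd-length cycles. We ask whether successive blocking can reach one, when a firm that loses workers keeps its favorite subset of those who remain. This can be impossible even if the hypergraph has no nontrivial cycle of any length. We then consider Huang's markets of specialized firms and specialists on a technology roadmap. When no firm owns a junction of the roadmap, convergence is guaranteed on a tree and all its subdivisions if and only if no directed path leads from a merge to a split. Deciding whether a given roadmap market converges is PSPACE-complete, and the shortest path to stability can be exponentially long.
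\end{abstract}

\section{Introduction}\label{Sec_intro}

Stability is used both to design centralized matching markets and to predict the outcome of decentralized ones. The second use needs more than an existence theorem, since agents who keep acting on their opportunities to rematch must actually arrive at a stable matching. \cite{RV90} proved that they do so in the marriage market. From every matching, some sequence of blocking pairs leads to stability, so random blocking converges with probability one.

When firms hire teams of complementary workers, even existence can fail. \cite{H22} restored it by a condition on the \textbf{firm-worker hypergraph}, which has an edge for each firm and each team the firm might employ. A stable matching exists if this hypergraph is balanced, meaning that it has no nontrivial odd-length cycles. His leading application is a market in which specialized firms and specialist workers occupy paths in a directed tree, called a \textbf{technology roadmap}. Huang explains his theorem informally in dynamic terms. Endless blocking should leave a cycle in the hypergraph, and in his balanced examples the blocking cycles break down into stable matchings. His proofs establish existence only, and leave open whether blocking cycles can always be broken in this way.

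We show that they cannot. Consider six firms $e_i,f_i,g_i$ and six workers $a_i,b_i,c_i$, where $i\in\{1,2\}$ and $j$ denotes the other index.
\begin{equation}\label{exam_in}
\begin{aligned}
&e_i:\ \{a_i,b_i,c_i\}\succ\emptyset
&\qquad a_i:&\ \ f_i\succ g_i\succ e_i\succ f_j\succ g_j\\
&f_i:\ \{a_1,a_2,b_1,b_2,c_i\}\succ\{b_i,c_i\}\succ\emptyset
&\qquad b_i:&\ \ e_i\succ f_j\succ f_i\\
&g_i:\ \{a_1,a_2\}\succ\emptyset
&\qquad c_i:&\ \ f_i\succ e_i
\end{aligned}
\end{equation}
The hypergraph of this market has no nontrivial cycle, odd or even, and the matching in which $e_1$ and $e_2$ both operate is stable. Now let $f_2$ hold its large team. Firm $e_1$ hires $a_1$ and $b_1$ away, and $f_2$ shrinks to $\{b_2,c_2\}$. Firm $e_2$ cannot open, because $c_2$ would rather stay with $f_2$. Firm $f_1$ could close $f_2$ by hiring $b_2$, but it also needs $b_1$, who becomes available only after $g_1$ has closed $e_1$. Once this has happened, $f_1$ takes its large team, and the story repeats with the indices exchanged. No order of moves escapes.

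Our main results concern roadmap markets, all of which have stable matchings. Call a technology a \emph{merge} if it has two or more immediate predecessors, and a \emph{split} if it has two or more immediate successors. Both are \emph{junctions}.

First, we find the exact condition on the shape of a roadmap that guarantees convergence when no firm owns a junction: no directed path leads from a merge to a split (Theorem \ref{thm_shape}). Here the shape of a roadmap stands for the tree together with its subdivisions. If the roadmap has no merges, or no splits, convergence holds whoever owns the junctions. The positive statements follow from a general result (Theorem \ref{thm_peel}), which extends the theorem of Roth and Vande Vate to a class of markets with complementarities.

Second, deciding whether a given roadmap market converges is PSPACE-complete, even when the roadmap has a single junction (Theorem \ref{thm_pspace}). Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no condition that can be tested in polynomial time separates the balanced markets that converge from those that do not. There are also convergent roadmap markets in which, from some matching, every path to stability is exponentially long.

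\subsection{Related literature}\label{Sec_lit}

The theorem of \cite{RV90} has been extended to roommate markets that have a stable matching (\citealp{C00}; \citealp{DMX04}), to couples with weakly responsive preferences (\citealp{KK07}), and to many-to-many markets with substitutable preferences on one side and responsive preferences on the other (\citealp{KU08}). In marriage markets the paths can be chosen of polynomial length. We borrow the two-phase argument of \cite{AGMRV11} for the substitutable case of Theorem \ref{thm_peel}. The rest of that proof removes one firm at a time, in the spirit of the removal of simplicial vertices used to compute kernels of chordal graphs (see \citealp{PIM20}).

It is known that a stable outcome can exist without being reachable. \cite{KK07} show this for couples, and \cite{BIN21} characterize the absorbing sets of general coalition formation games. The failures in this paper occur in structures that guarantee existence for every preference profile. Exponentially long paths and NP-hardness are known for marriage markets in which a social network limits who can block (\citealp{HW12}), whereas we allow every blocking team to form. Convergence is PSPACE-complete for general systems with succinctly described reaction functions (\citealp{JLSW15}). Our input consists of explicit preference lists.

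\cite{C26} proved that finding a stable matching in a balanced hypergraph is PPAD-complete. That result concerns running time, and leaves open whether blocking converges given unlimited time. In the markets that we build for Theorem \ref{thm_pspace}, a stable matching is easy to find.

\subsection{Retained workers and persistent cycles}\label{Sec_retain}

A blocking process must specify what happens to a firm that loses some of its workers. Throughout the paper, such a firm applies its choice function to those who remain. Employment relations are bilateral in the many-to-one model, so the departure of one worker does not cancel the contracts of her colleagues, and the firm dismisses only those it no longer wants.

This rule drives our negative results. A retained team records part of the market's history, and its members can keep other firms from opening. In (\ref{exam_in}), a retained team blocks one half of the stable matching whenever the other half is in place. With more firms, retained teams can store and update the state of an arbitrary computation.

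In coalition formation it is also common to dissolve a coalition as soon as one member leaves; the distinction goes back to \cite{HK83}. We do not know whether balanced markets always converge under that rule. We also do not treat markets with transferable utilities.

\section{Blocking in discrete matching}\label{Sec_DM}

We use the discrete model of \cite{H22}. The sets $F$ of firms and $W$ of workers are finite. Worker $w$ strictly ranks the firms and unemployment by $\succ_w$, and firm $f$ strictly ranks the subsets of $W$ by $\succ_f$. Let $\Ch_f(X)$ be $f$'s favorite subset of $X$. A \textbf{team} of $f$ is a nonempty set $S$ with $\Ch_f(S)=S$; Huang calls such sets satisfactory. When we display a preference as a list, everything omitted is unacceptable.

All matchings below are individually rational. That is, each worker is unemployed or works for an acceptable firm, and each firm either holds one of its teams (it is \textbf{active}) or employs nobody (it is \textbf{idle}). Worker $w$ is \textbf{available} to $f$ at $\mu$ if $f\succeq_w\mu(w)$. Firm $f$ \textbf{blocks} $\mu$ with a team $S$ if $S\succ_f\mu(f)$ and all members of $S$ are available to $f$. A matching is \textbf{stable} if no firm blocks it.\footnote{This is the usual notion of stability: if $f$ can block with an arbitrary set $X$, it can block with the team $\Ch_f(X)$.}

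\begin{definition}\label{def_step}
Suppose $f$ blocks $\mu$ with $S$. The corresponding \textbf{step}, or move of $f$, leads to the matching $\mu'$ with
\[
\mu'(f)=S,\qquad \mu'(g)=\Ch_g(\mu(g)\setminus S)\quad\text{for all } g\neq f,
\]
in which all remaining workers are unemployed. A \textbf{path} is a sequence of steps. A market is \textbf{convergent} if from every matching some path leads to a stable matching. A \textbf{trap} is a nonempty set of unstable matchings that no step leaves.
\end{definition}

There are finitely many matchings. Hence a market is convergent if and only if it has no trap, and if and only if choosing each step uniformly at random leads from every matching to a stable matching with probability one.

The firm-worker hypergraph has vertex set $F\cup W$ and an edge $\{f\}\cup S$ for each team $S$ of each firm $f$. A \textbf{nontrivial cycle} is a cyclic sequence $(v_1,E_1,\ldots,v_k,E_k)$ of distinct vertices and distinct edges, with $k\geq3$, such that each $E_h$ contains $v_h$ and $v_{h+1}$ and no other vertex of the sequence. Theorem 2 of \cite{H22} says that a stable matching exists if there is no such cycle with $k$ odd.

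\begin{theorem}\label{thm_trap}
Market (\ref{exam_in}) is not convergent, although its firm-worker hypergraph has no nontrivial cycle of any length.
\end{theorem}

\begin{proof}
At each vertex of a nontrivial cycle, the two incident edges of the cycle meet its vertex set in incomparable sets. The edges containing any one firm are nested, so no firm is a vertex of such a cycle. Once the firms are ignored, the edges containing $c_i$ are nested, so $c_1$ and $c_2$ are not vertices of it either. Once these are ignored as well, the edges containing $b_i$ become $\{b_i\}\subset\{a_i,b_i\}\subset\{a_1,a_2,b_1,b_2\}$. This leaves only $a_1$ and $a_2$, which are too few.

We claim that the following matchings, for $i\in\{1,2\}$, form a trap.
\begin{center}
\begin{tabular}{c|l|l}
Row & Active firms & Possible steps\\\hline
1 & $e_i$; $f_j$ small & $g_i$ (to row 2)\\
2 & $g_i$; $f_j$ small & $f_i$ small (to row 3); $f_i$ large (to row 4)\\
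3 & $g_i$; $f_j$ small; $f_i$ small & $f_i$ large (to row 4)\\
4 & $f_i$ large & $e_j$ (to row 1 with $i$ and $j$ exchanged)
\end{tabular}
\end{center}
The listed steps and their outcomes can be read from (\ref{exam_in}), so it remains to exclude all others. In rows 1--3, worker $c_j$ has her first choice, which excludes $e_j$. In these rows $a_i$ prefers her employer to $f_j$ and $g_j$, which excludes $g_j$ and the large team of $f_j$. In row 1, worker $b_i$ has her first choice, which excludes $f_i$. In rows 2 and 3, worker $a_i$ prefers $g_i$ to $e_i$, which excludes $e_i$. In row 4, worker $a_i$ has her first choice, which excludes $e_i$, $g_1$, $g_2$ and the large team of $f_j$. The small team of $f_j$ is excluded because $b_j$ prefers $f_i$ to $f_j$.
\end{proof}

The trap does not require a contrived starting point. Start $n$ disjoint copies of (\ref{exam_in}) from the empty matching and choose steps uniformly at random. The first step in each copy forms one of eight teams, and two of them enter the trap. The probability of ever reaching a stable matching is therefore at most $(3/4)^n$.

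We now give a sufficient condition for convergence. Fix a set of firms $F'\subseteq F$ and a firm $f\in F'$. For a team $S$ of $f$, let $S^\circ$ be its \textbf{shared part}: the members of $S$ who also belong to some team of another firm in $F'$. Put $\emptyset^\circ=\emptyset$.

\begin{definition}\label{def_per}
Firm $f$ is \textbf{peripheral} in $F'$ if
\begin{description}
\item[(i)] the shared parts of its teams are totally ordered by inclusion;
\item[(ii)] each nonempty shared part $S^\circ$ contains a worker, called a \textbf{key} of $S$, who belongs to every team of a firm in $F'\setminus\{f\}$ that meets $S^\circ$.
\end{description}
\end{definition}

This condition depends only on the hypergraph, and it allows complementarities. For example, a firm that shares just one worker with the others is peripheral whatever its preference. Recall that $f$ is \textbf{substitutable} if $w\in\Ch_f(X)$ and $w\in Y\subseteq X$ imply $w\in\Ch_f(Y)$.

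\begin{theorem}\label{thm_peel}
Suppose the firms can be listed as $f_1,\ldots,f_n$ so that, for some $k\in\{0,\ldots,n\}$, each $f_h$ with $h\leq k$ is peripheral in $\{f_h,\ldots,f_n\}$ and each $f_h$ with $h>k$ is substitutable. Then the market is convergent for all preferences of the workers.
\end{theorem}

\begin{proof}
We use induction on $k$.

\emph{The case $k=0$.} This case is known (\citealp{KU08}), and we include a short proof. Say that $w$ has an offer from $f$ if $f\succ_w\mu(w)$ and $w\in\Ch_f(\mu(f)\cup\{w\})$. Accepting it is a step in which $f$ hires $\Ch_f(\mu(f)\cup\{w\})$. By substitutability, any previous employer of $w$ keeps its other workers.

First let employed workers accept offers for as long as possible. Each step either reduces employment, or makes one worker better off and affects no other worker. So this stage ends. Then repeatedly let an unemployed worker $w$ accept her best offer, from $f$ say, leading from $\mu$ to $\mu'$. Afterwards $w$ has no offer. No other employed worker $w'$ gains one, since $w'\notin\Ch_f(\mu(f)\cup\{w'\})$ implies $\Ch_f(\mu(f)\cup\{w,w'\})=\mu'(f)$, and hence $\Ch_f(\mu'(f)\cup\{w'\})=\mu'(f)$. Each step of this second stage improves one firm and affects no other firm, so we reach a matching $\mu$ without offers. If $f$ blocked it with $S$, then $\Ch_f(\mu(f)\cup S)$ would contain a worker outside $\mu(f)$, and she would have an offer. Thus $\mu$ is stable.

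\emph{The inductive step.} Let $f=f_1$ be peripheral, and fix the workers' preferences. Call a set \emph{eligible} if it is empty or is a team of $f$ whose members all find $f$ acceptable. Call an eligible set $R$ \emph{efficient} if $R\succeq_f R'$ for every eligible $R'$ with $R'^\circ\subseteq R^\circ$. For each efficient $R$ with $R^\circ\neq\emptyset$, fix one key $\kappa(R)$. From now on only these workers are called keys.

A key $w$ is \emph{safe} at $\mu$ if she is unemployed or $\mu(w)\succeq_w f$. A step is \emph{legal} if it moves no safe key to a firm that she ranks below $f$. Legal steps keep safe keys safe, and every move of $f$ is legal.

Among the matchings reachable from a given initial matching, choose $\nu$ with the largest number of safe keys and, subject to this, with $|\nu(f)^\circ|$ as small as possible.

We may assume that no firm other than $f$ has a legal move at $\nu$. To see this, delete $f$, let the workers in $\nu(f)$ find all firms unacceptable, and let the safe keys find all firms below $f$ unacceptable. The restriction of $\nu$ is individually rational in this smaller market, so by induction a path leads from it to a stable matching there. The same steps form a path in the original market, which leaves $\nu(f)$ unchanged and keeps safe every key that was safe at $\nu$. By the choice of $\nu$, its endpoint has exactly the same safe keys, and we replace $\nu$ by this endpoint. A legal move of another firm must now take a worker from $f$, for otherwise it would block in the smaller market. That worker is shared, so the move would reduce $|\nu(f)^\circ|$, contrary to the choice of $\nu$.

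Let $A$ be the set of workers available to $f$ at $\nu$, and let $S=\Ch_f(A)$. A member of a team of $f$ who is not shared is never employed by another firm. Therefore
\begin{equation}\label{avail}
R \text{ eligible and } R^\circ\subseteq A\quad\Longrightarrow\quad R\subseteq A.
\end{equation}
In particular, $S$ is efficient. Let $\nu^*$ result from $f$ hiring $S$, with $\nu^*=\nu$ if $S=\nu(f)$. We show that $\nu^*$ is stable.

If $f$ took a worker from a firm $g$, then $\nu(g)$ would meet $S^\circ$ and so contain $\kappa(S)$. Since $\kappa(S)\in A$, she would be unsafe at $\nu$ and safe at $\nu^*$, contrary to the choice of $\nu$. So the other firms are unaffected. The choice of $\nu$ also gives $|S^\circ|\geq|\nu(f)^\circ|$, and thus $S^\circ\supseteq\nu(f)^\circ$ by (i). Hence every member of a team of another firm is at least as well off at $\nu^*$ as at $\nu$.

The set of workers available to $f$ is still $A$, so $f$ does not block $\nu^*$. Suppose that $g\neq f$ blocks $\nu^*$ with a team $S'$. Then it also blocks $\nu$ with $S'$, and that move is illegal. So $S'$ contains a safe key $w=\kappa(R)$ with $f\succ_w g$. Being safe and available to $g$, she is unemployed at $\nu^*$. By (ii), no firm other than $f$ employs a member of $R^\circ$. Thus $R\subseteq A$ by (\ref{avail}), and $S\succeq_f R$. On the other hand, $w\in R^\circ\setminus S^\circ$, so $S^\circ\subseteq R^\circ$ by (i), and $R\succeq_f S$ because $R$ is efficient. Hence $R=S$, which contradicts $w\in R\setminus S$.
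\end{proof}

\section{Application}\label{Sec_app}

We turn to the markets of specialized firms and specialists introduced by \cite{H22}. Let $T$ be a directed tree whose vertices are technologies. Directed paths in $T$ may consist of a single vertex.

\begin{definition}\label{def_road}
In a \textbf{roadmap market} on $T$, each technology $v$ demands a set $W^v\subseteq W$, and
\begin{description}
\item[(i)] the technologies that demand any given worker form a directed path;
\item[(ii)] the firms \textbf{own} pairwise disjoint directed paths $P^f$, and every set acceptable to $f$ equals $W^v$ for some $v\in P^f$.
\end{description}
\end{definition}

Every roadmap market has a balanced hypergraph, and hence a stable matching (\citealp{H22}, Theorems 2 and 3).

A \textbf{merge} is a vertex with at least two incoming edges, a \textbf{split} is a vertex with at least two outgoing edges, and a \textbf{junction} is a merge or a split. A \textbf{crossing} is a directed path from a merge to a split. Thus a roadmap has a crossing when some technology both draws on two lines of development and feeds two others. A \textbf{subdivision} of $T$ is obtained by replacing edges with directed paths, that is, by inserting intermediate technologies. We count $T$ as a subdivision of itself.

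\begin{theorem}\label{thm_shape}
Let $T$ be a directed tree.
\begin{description}
\item[(i)] If $T$ has no merge or has no split, then every roadmap market on $T$ is convergent.
\item[(ii)] $T$ has no crossing if and only if, on every subdivision of $T$, every roadmap market in which no firm owns a junction is convergent.
\end{description}
\end{theorem}

Part (i) covers all rooted roadmaps. We do not know whether the restriction on ownership can be dropped from part (ii). The proof is in Section \ref{App_shape}. The following example supplies the obstruction.

\begin{example}\label{exam_cross}
There are firms $f_i,g_i$ and workers $a_i,b_i$, with indices taken modulo $4$. Put $S_i=\{a_i,b_i\}$, $U_i=S_i\cup\{a_{i-1}\}$ and $G_i=U_i\cup\{b_{i-1}\}$. The preferences are
\begin{equation*}
\begin{aligned}
&f_i:\ U_i\succ S_i\succ\emptyset &\qquad\qquad a_i:&\ \ g_{i+1}\succ g_i\succ f_{i+1}\succ f_i\\
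&g_i:\ G_i\succ\emptyset &\qquad\qquad b_i:&\ \ f_i\succ g_{i+1}\succ g_i.
\end{aligned}
\end{equation*}
This is a roadmap market on the following tree, whose central technology is unowned and demands all workers.
\begin{center}
\begin{tikzpicture}[xscale=1.8,yscale=0.8]
\node (o) at (0,0) {$W$};
\node (G0) at (-1,1) {$G_0$};  \node (U0) at (-2,1) {$U_0$};  \node (S0) at (-3,1) {$S_0$};
\node (G2) at (-1,-1) {$G_2$}; \node (U2) at (-2,-1) {$U_2$}; \node (S2) at (-3,-1) {$S_2$};
\node (G1) at (1,1) {$G_1$};   \node (U1) at (2,1) {$U_1$};   \node (S1) at (3,1) {$S_1$};
\node (G3) at (1,-1) {$G_3$};  \node (U3) at (2,-1) {$U_3$};  \node (S3) at (3,-1) {$S_3$};
\foreach \x/\y in {S0/U0,U0/G0,G0/o,S2/U2,U2/G2,G2/o,o/G1,G1/U1,U1/S1,o/G3,G3/U3,U3/S3}
  \draw[-latex,thick] (\x) -- (\y);
\end{tikzpicture}
\end{center}
Consider the matchings in which, for some $i$, firm $g_{i-1}$ is active and one of the following holds, all other firms being idle.
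\begin{description}
\item[(I)] Firm $f_i$ holds $S_i$, and $f_{i+1}$ is idle or holds $S_{i+1}$.
\item[(II)] Firm $f_{i+1}$ holds $U_{i+1}$.
\end{description}
In both cases $a_{i-2}$ has her first choice, so $f_{i-2}$ and $g_{i-2}$ cannot move. Worker $a_{i-1}$ prefers $g_{i-1}$ to $f_{i-1}$ and $f_i$, so $f_{i-1}$ cannot move and $f_i$ cannot hire $U_i$.

In case (I), worker $b_i$ has her first choice, which excludes $g_i$ and $g_{i+1}$. Only $f_{i+1}$ can move. Hiring $S_{i+1}$ keeps us in case (I), while hiring $U_{i+1}$ is always possible and leads to case (II). In case (II), worker $b_{i+1}$ rejects $g_{i+1}$ and worker $a_i$ rejects $f_i$. The only step is that $g_i$ hires $G_i$. This closes $g_{i-1}$ and leaves $f_{i+1}$ with $S_{i+1}$, which is case (I) for the index $i+1$. These matchings therefore form a trap.
\end{example}

The trap in Example \ref{exam_cross} acts as a clock with four phases. By attaching more branches to the central technology, we can make the clock drive an arbitrary computation. In the next theorem, a market is given by its roadmap and the agents' explicit preference lists.

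\begin{theorem}\label{thm_pspace}
The following problems are PSPACE-complete.
\begin{description}
\item[(i)] Given a roadmap market, decide whether it is convergent.
\item[(ii)] Given a roadmap market and a matching, decide whether some path leads from that matching to a stable matching.
\end{description}
Moreover, for every $m\geq1$ there is a convergent roadmap market of size polynomial in $m$ with a matching from which every path to a stable matching has at least $2^m$ steps. All three statements hold even if the roadmap has a single junction, no firm owns it, and the teams of each firm are nested.
\end{theorem}

The proof is in Section \ref{App_pspace}.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm_shape}}\label{App_shape}

Suppose $T$ has a crossing from a merge $x$ to a split $y$. Choose two edges entering $x$ and two edges leaving $y$, and insert three technologies into each. Place the four branches of Example \ref{exam_cross} on the new technologies. Let every technology on the path from $x$ to $y$ demand all eight workers, and let the remaining technologies demand nobody. This is a roadmap market in which no junction is owned, and it has a trap.

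For the positive statements, note that subdividing creates no crossing, and that reversing all edges of a tree leaves its roadmap markets unchanged. So it suffices to consider a roadmap market on $T$ in two cases: $T$ has no merge, or $T$ has no crossing and no junction is owned. We show that every nonempty set $F'$ of firms has a peripheral member. Theorem \ref{thm_peel} then applies with $k=n$.

Let $T'$ be the smallest subtree containing the paths owned by the firms in $F'$. Ancestors, descendants and junctions below refer to $T'$. We claim that $f\in F'$ is peripheral if the first vertex $v$ of $P^f$ satisfies the following conditions.
\begin{description}
\item[(a)] No other firm in $F'$ owns a descendant of $v$.
\item[(b)] No vertex of $P^f$ and no ancestor of $v$ is a merge.
\end{description}
By (b), the proper ancestors of $v$ form a directed path $Q$, possibly empty. Suppose a worker is demanded both by a technology of $f$ and by a technology $u$ of another firm in $F'$. Her path between the two lies in $T'$. By (a) and (b), we have $u\in Q$ and her path passes through $v$. She is therefore demanded by an initial segment of $P^f$ and by a final segment of $Q$. It follows that shared parts shrink along $P^f$, which gives condition (i) of Definition \ref{def_per}. In a nonempty shared part, a worker whose segment of $Q$ is longest is a key, which gives condition (ii). This proves the claim.

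If $T'$ has no merge, it is a rooted tree with edges directed away from the root. Choose $f\in F'$ whose first vertex $v$ is farthest from the root. Condition (b) is immediate. A path of another firm that contained a descendant of $v$ would have to start below $v$, so (a) holds as well.

Otherwise $T'$ has a junction, there is no crossing, and no junction is owned. Fix any vertex $r$ of $T'$, and let $x$ be a junction at the greatest undirected distance from $r$. After reversing all edges if necessary, $x$ is a split. One of its outgoing edges leads away from $r$. The part of $T'$ beyond that edge has no junction, so it is a directed path ending in a leaf. By the minimality of $T'$, this leaf is owned by some $f\in F'$. Since $x$ is unowned, $P^f$ is a final segment of that path, and (a) holds. A merge at $x$ or at an ancestor of $x$ would give a crossing, so (b) holds. \qed

\subsection{Proof of Theorem \ref{thm_pspace}}\label{App_pspace}

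A matching has a description of polynomial size, and a step can be checked in polynomial time. Problem (ii) can thus be solved by guessing one step at a time, so it lies in PSPACE by the theorem of \cite{S70}. Trying all initial matchings in turn solves problem (i) in polynomial space.

For the lower bounds we simulate Boolean networks that may halt. A \textbf{network} has cells $1,\ldots,N$. Cell $s$ has a set $I_s$ of at most two input cells and a partial function $\varphi_s$ from $\{0,1\}^{I_s}$ to $\{0,1\}$ with nonempty domain. The \textbf{run} from $x^0\in\{0,1\}^N$ is given by
\[
x^{t+1}_s=\varphi_s(x^t|_{I_s}),\qquad s=1,\ldots,N,
\]
and it stops as soon as one of these values is undefined. Its length is the largest $t$ for which $x^t$ is defined. The network is \textbf{mortal} if all runs are finite. The next lemma uses standard arguments.

\begin{lemma}\label{lem_net}
Fix a language in PSPACE. From an input word we can construct in polynomial time a network and a state $x^0$, whose run has length at least $2$, with the following properties. If the word is in the language, the network is mortal. If it is not, the run from $x^0$ is infinite.

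Also, for every $m\geq1$ there is a mortal network of size polynomial in $m$ with a run of length at least $2^m+2$.
\end{lemma}

\begin{proof}
Take a deterministic polynomial-space machine that decides the language. Encode its configurations by $q$-bit strings, and let $\gamma_0$ be the initial one. Let $\sigma$ be the successor map, extended so that it fixes halting configurations and strings that encode nothing. Define a partial map $\Phi$ on pairs $(\gamma,h)$ with $0\leq h<2^q$. If $h<2^q-1$, let $\Phi(\gamma,h)=(\sigma(\gamma),h+1)$. If $h=2^q-1$, let $\Phi(\gamma,h)$ be undefined when $\gamma$ is accepting, and $(\gamma_0,0)$ otherwise. The machine halts within $2^q-1$ steps. So if it accepts, every orbit of $\Phi$ ends, and if it rejects, the orbit of $z=(\gamma_0,0)$ never ends.

Compute $\Phi$ by a circuit of polynomial size with layers $0,\ldots,\ell$, where $\ell\geq1$. Layer $0$ holds the input, and each later gate reads at most two gates of the preceding layer. Layer $\ell$ holds the output and a flag that indicates whether $\Phi$ is undefined. Make each gate a cell. Let each cell of layer $0$ copy the corresponding output bit, and let its value be undefined when the flag is set.

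In any run, layer $0$ at time $t+\ell+1$ is the image under $\Phi$ of layer $0$ at time $t$. Hence the network is mortal if every orbit of $\Phi$ ends. Conversely, let $x^0$ list the values of all gates on input $z$. If $\Phi^h(z)$ is defined, the run from $x^0$ has length at least $(\ell+1)h$. This proves the first statement. For the second, take $z=0$ and let $\Phi$ increment a counter of $m+1$ bits, being undefined on overflow.
\end{proof}

\paragraph{The market.}
A \textbf{rule} of the network is a pair $(s,\alpha)$ with $\alpha$ in the domain of $\varphi_s$. Its cell is $s$ and its output is $\varphi_s(\alpha)$. Rule $(s',\alpha')$ \textbf{contradicts} $(s,\alpha)$ if $s\in I_{s'}$ and $\alpha'_s\neq\varphi_s(\alpha)$.

Indices of firms, banks and workers are taken modulo $4$. For each $i$ there are two firms $f_i,g_i$ and a \textbf{bank} $D_i$, which contains one firm for each rule. We write $\cell(d)$ for the cell of the rule of firm $d$. Firms $d\in D_i$ and $d'\in D_{i+1}$ are \textbf{rivals} of each other if the rule of $d'$ contradicts the rule of $d$.

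There are workers $a_i,b_i,c_i$ for each $i$, workers $p_d,q_d,r_d$ for each $d\in D_i$, and a worker $w_{dd'}$ for each ordered pair of rivals. Their preferences are
\begin{equation*}
\begin{aligned}
a_i:&\ \ g_{i+1}\succ g_i\succ f_{i+1}\succ f_i &\qquad\qquad p_d:&\ \ g_i\succ d\succ f_i\\
b_i:&\ \ f_i\succ g_{i+1}\succ g_i & q_d:&\ \ g_i\succ f_i\succ d\\
c_i:&\ \ g_{i+1}\succ g_i\succ f_i\succ f_{i+1} & r_d:&\ \ g_{i+2}\succ d\\
w_{dd'}:&\ \ d\succ d'.
\end{aligned}
\end{equation*}
Put $S_i^0=\{a_i,b_i\}$ and, for $1\leq s\leq N$,
\begin{align*}
S_i^s&=\{a_i,b_i,c_i\}\cup\{p_d\mid d\in D_i,\ \cell(d)\leq s\}\cup\{q_d\mid d\in D_i,\ \cell(d)<s\},\\
U_i&=\{a_{i-1},c_{i-1},a_i,b_i,c_i\}\cup\{p_d,q_d\mid d\in D_i\},\\
G_i&=U_i\cup\{b_{i-1}\}\cup\{r_d\mid d\in D_{i+2}\},\\
L_d&=\{r_d\}\cup\{w_{dd'},w_{d'd}\mid d'\text{ is a rival of }d\},\qquad H_d=L_d\cup\{p_d,q_d\}.
\end{align*}
The firms' preferences are
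\[
g_i:\ G_i\succ\emptyset,\qquad
f_i:\ U_i\succ S_i^N\succ\cdots\succ S_i^0\succ\emptyset,\qquad
d:\ H_d\succ L_d\succ\emptyset.
\]
Each list is strictly decreasing under inclusion, so its nonempty sets are exactly the firm's teams.

To obtain a roadmap, take an unowned central technology that demands all workers. For each $i$, attach a branch that demands $G_i,U_i,S_i^N,\ldots,S_i^0$, in this order from the center. Direct it toward the center if $i$ is even and away from it if $i$ is odd. For each $d\in D_i$, attach a branch that demands $H_d,L_d$, and give it the direction opposite to that of branch $i$. Every worker appears in exactly two branches, one incoming and one outgoing, and in each she occupies a segment adjacent to the center. So this is a roadmap market of polynomial size with the properties listed at the end of the theorem.

The idea is that bank $D_t$ stores $x^t$. The clock can advance only after this bank has reduced $f_t$ from $S_t^N$ to $S_t^0$, one cell at a time. Rivalry forces the bank to use the correct rules.

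\paragraph{Who can take workers from whom.}
The following three facts hold at every matching.
\begin{description}
\item[(F1)] While $g_i$ is active, the firms $g_{i-1}$, $f_{i-1}$, $f_i$ and those in $D_{i+2}$ are idle and cannot move. Firm $g_i$ can lose workers only to $g_{i+1}$.

Indeed, apart from $G_{i+1}$, every team of another firm that meets $G_i$ contains one of the workers $a_{i-1}$, $a_i$, $p_d$, $r_d$ of $G_i$ who prefers $g_i$ to that firm.

\item[(F2)] Rivals are never active together. A firm $d\in D_i$ can lose workers only to $g_i$, after which it holds $L_d$, or to $g_{i+2}$, after which it is idle.

Indeed, a rival $d'$ needs $w_{dd'}$, who prefers $d$. A team of $f_i$ that meets $H_d$ contains $p_d$, who prefers $d$ to $f_i$.

\item[(F3)] Apart from losses to $g$-firms, $f_i$ can lose workers in only two ways. If it holds $S_i^s$ with $s\geq1$, a firm $d\in D_i$ of cell $s$ may hire $H_d$, which leaves $f_i$ with $S_i^{s-1}$. If it holds $S_i^0$, firm $f_{i+1}$ may hire $U_{i+1}$, which leaves $f_i$ idle.

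Indeed, whenever they work for $f_i$, worker $q_d$ rejects $d$, worker $c_i$ rejects $f_{i+1}$, and worker $a_{i-1}$ rejects $f_{i-1}$.
\end{description}
In particular, a stable matching is easy to find. If $g_0$ and $g_2$ are active, then only firms in $D_1\cup D_3$ can move, each at most twice.

\begin{lemma}\label{lem_fin}
Every path on which no $g$-firm moves is finite.
\end{lemma}

\begin{proof}
By (F2), bank firms lose no workers on such a path, so each moves at most twice. After their last move, (F3) shows that a firm loses workers only when some $f_i$ hires $U_i$. That firm then keeps $U_i$, so this happens at most four times. Afterwards every step improves one firm and harms none.
\end{proof}

Say that a matching is \textbf{in phase $i$} if $g_{i-1}$ is the only active $g$-firm and either $f_i$ is active or $f_{i+1}$ holds $U_{i+1}$. We call it \textbf{early} in the first case and \textbf{late} in the second. The two cases are exclusive because both use $a_i$. By (F1), the firms $f_{i-1}$, $f_{i+2}$ and those in $D_{i+1}$ are idle in phase $i$. In an early matching $f_i$ holds some $S_i^s$, since $a_{i-1}$ works for $g_{i-1}$.

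\begin{lemma}\label{lem_clock}
At a matching in phase $i$, no $g$-firm other than $g_i$ can move, and $g_i$ can move if and only if the matching is late. Its move leads to an early matching in phase $i+1$ at which $f_{i+1}$ holds $S_{i+1}^N$. Every other step stays in phase $i$.
\end{lemma}

\begin{proof}
Firm $g_{i-2}$ cannot move by (F1). In an early matching $b_i$ has her first choice, which excludes $g_i$ and $g_{i+1}$. In a late matching $b_{i+1}$ has her first choice, which excludes $g_{i+1}$. In that case $b_i$ is unemployed and every employed member of $G_i$ prefers $g_i$ to her employer, so $g_i$ can move. It closes $g_{i-1}$ and takes $a_i$ and $c_i$ from $f_{i+1}$, which keeps $S_{i+1}^N$. The last statement follows from (F1) and (F3).
\end{proof}

Along a path that starts in some phase, we number the phases by consecutive integers $t$, each congruent to the index of the phase modulo $4$. Let $A_t$ be the set of active firms of $D_t$ at the end of phase $t$, that is, when $g_t$ moves. We record two consequences of (F2) and (F3).
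\begin{description}
\item[(P1)] If phase $t$ begins with $f_t$ holding $S_t^N$ and is completed, then $A_t$ contains a firm of every cell. This is because $f_t$ must reach $S_t^0$, and so must fall from $S_t^s$ to $S_t^{s-1}$ at least once for each $s$.
\item[(P2)] The firms in $A_t$ stay active throughout phases $t+1$ and $t+2$, since only a move of $g_{t+2}$ can close them.
\end{description}

\begin{lemma}\label{lem_mortal}
If the network is mortal, the market is convergent.
\end{lemma}

\begin{proof}
Suppose that no stable matching is reachable from $\mu$. Then every path from $\mu$ can be continued forever, and by Lemma \ref{lem_fin} every infinite path has infinitely many moves of $g$-firms.

Consider the matching just after one such move, made by $g_{i-1}$ say. Firms $g_{i-2}$ and $g_i$ are idle, since their teams meet $G_{i-1}$. If $g_{i+1}$ were active, (F1) would prevent every further move of a $g$-firm. So $g_{i-1}$ is the only active $g$-firm. If $f_i$ is active, the matching is in phase $i$. If $f_i$ is idle, then by (F1) no firm other than $f_{i+1}$ employs a member of $U_{i+1}$, so $f_{i+1}$ holds this team or can hire it. In either case we can reach a matching in phase $i$.

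Follow an infinite path from there. By Lemma \ref{lem_clock} and (P1), for every phase $t$ after the first we can choose one firm of each cell from $A_t$. Let $x^t$ list their outputs. By (P2) and (F2), no rule in $A_{t+1}$ contradicts a rule in $A_t$. Hence the chosen rule of cell $s$ in $A_{t+1}$ is $(s,x^t|_{I_s})$, and $x^{t+1}_s=\varphi_s(x^t|_{I_s})$. This is an infinite run, so the network is not mortal.
\end{proof}

\begin{lemma}\label{lem_run}
Given a state $x^0$ whose run has length $K$, where $2\leq K\leq\infty$, we can construct in polynomial time a matching $\mu^0$ with the following property. If $K=\infty$, no stable matching is reachable from $\mu^0$. If $K<\infty$, every path from $\mu^0$ to a stable matching has at least $K-2$ steps.
\end{lemma}

\begin{proof}
Whenever $x^{t-1}$ is defined, let $C_t$ be the set of firms in $D_t$ whose rule has the form $(s,x^{t-1}|_{I_s})$. This set has at most one firm of each cell, and it has one of every cell exactly when $x^t$ is defined. In that case, $C_{t+1}$ is exactly the set of firms in $D_{t+1}$ with no rival in $C_t$.

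In $\mu^0$, let $g_2$ hold $G_2$, let $f_3$ hold $S_3^N$, and let each $d\in C_1\cup C_2$ hold $L_d$. All other firms are idle. These teams are disjoint, so $\mu^0$ is a matching. It is in phase $3$, and we number the phases from there.

We claim that throughout phase $t$ of any path from $\mu^0$,
\begin{equation}\label{inv}
x^{t-1}\text{ is defined, and all firms in } C_{t-2}\cup C_{t-1}\text{ are active.}
\end{equation}
Since rivals are never active together, (\ref{inv}) implies that the active firms of $D_{t-1}$ and $D_t$ lie in $C_{t-1}$ and $C_t$, respectively. Property (\ref{inv}) holds at $\mu^0$, and by (F2) it is preserved within a phase. If phase $t$ is completed, then $A_t\subseteq C_t$ contains a firm of every cell by (P1). So $x^t$ is defined and $A_t=C_t$. The move of $g_t$ closes no firm of $D_{t-1}\cup D_t$, so (\ref{inv}) holds at the start of phase $t+1$. This proves the claim.

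Next we show that a matching in phase $t$ that satisfies (\ref{inv}) is unstable whenever $x^t$ is defined.
\begin{itemize}
\item If it is late, then $g_t$ blocks by Lemma \ref{lem_clock}.
\item If $f_t$ holds $S_t^0$, then $f_{t+1}$ blocks with $U_{t+1}$. The only member of this team employed by another firm is $a_t$, who prefers $f_{t+1}$ to $f_t$.
\item If $f_t$ holds $S_t^s$ with $s\geq1$, let $d$ be the firm of cell $s$ in $C_t$. Its rivals lie in $D_{t+1}$ or in $D_{t-1}\setminus C_{t-1}$, so they are idle. Firms $g_t$ and $g_{t+2}$ are idle, and $q_d\notin S_t^s$. The only member of $H_d$ employed by another firm is thus $p_d$, who prefers $d$ to $f_t$. So $d$ blocks with $H_d$.
\end{itemize}
Hence a path from $\mu^0$ contains no stable matching in any phase $t\leq K$. If $K$ is finite, it takes $K-2$ moves of $g$-firms to pass from phase $3$ to phase $K+1$.
\end{proof}

To finish the proof of Theorem \ref{thm_pspace}, apply the construction to the first network of Lemma \ref{lem_net}. If the input word is in the language, the market is convergent by Lemma \ref{lem_mortal}, and in particular a stable matching is reachable from $\mu^0$. If it is not, Lemma \ref{lem_run} shows that no stable matching is reachable from $\mu^0$, and the market is not convergent. So both problems are PSPACE-hard. For the second network of Lemma \ref{lem_net}, the market is convergent by Lemma \ref{lem_mortal}, and every path from $\mu^0$ to a stable matching has at least $2^m$ steps by Lemma \ref{lem_run}. \qed

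\end{document}
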